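# Stability of Controllability and the Linear Test for Lipschitz Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns control systems $\dot x=f(x,u)$ in $R^n$ that are only locally Lipschitz in the state. We prove that if such a system is controllable, then the points of any compact set can still be joined to one another after every sufficiently small continuous perturbation of $f$. For $C^1$ systems, results of this kind are due to Sussmann and Grasse. We deduce a nonsmooth linear test. For $f$ Lipschitz in $(x,u)$ and a closed convex control set, states near an equilibrium can be joined in some fixed time, by controls proportional to their size, if and only if every tangent system is controllable. When $f$ is directionally differentiable, the only tangent system is the directional derivative, and it need not be linear or convex. Along a trajectory, it suffices that the directional derivative be controllable, with uniformly bounded controls, on each of $n+1$ consecutive intervals; an example shows that one interval is not enough. The same method shows that the local orbits of Lipschitz vector fields are Lipschitz graphs.

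**Key words.** stability, controllability, nonsmooth systems, linear test, Lipschitz vector fields, orbit theorem

**AMS subject classifications.** 93B05, 49J52, 49K40, 93B03

## 1. Introduction

This paper studies the stability of controllability for systems whose right side is Lipschitz continuous but not differentiable. The main application is a necessary and sufficient form of the linear test.

Consider the system

$$\dot x=f(x,u),\qquad u\in U, \tag{1}$$

where $f$ is Lipschitz, $f(0,0)=0$, and $U$ is a closed convex set containing $0$. If $L$ is the directional derivative of $f$ at the origin and $K$ is the tangent cone to $U$, then the first approximation to (1) is the *auxiliary system*

$$\dot x=L(x,v),\qquad v\in K. \tag{2}$$

For smooth $f$, the function $L$ is linear, and controllability of (2) implies local controllability of (1) (see [13], [7]).

Dontchev and Hager [5] proposed that a nonsmooth problem be compared with an auxiliary problem that is itself nonsmooth. In their §3 they prove local controllability of $\dot x=|x|+x^5u+u$ by comparison with $\dot x=|x|+u$. Their method has two requirements. First, $f-L$ must have a small Lipschitz constant near the origin, which already fails for $|x_1+x_2^2|$. Second, the perturbed boundary value problem for (2) must have solutions that depend in a Lipschitz way on the perturbation; in their example such a solution is written down explicitly. This leaves open whether controllability of (2) is enough by itself. The difficulty is that a nonlinear Lipschitz map can be onto and cease to be so after an arbitrarily small perturbation.

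We show that controllability of (2) is enough, and that it is also necessary for a Lipschitz estimate. By Theorem 4, system (2) reaches every point from the origin if and only if there are $T$ and $c$ such that (1) joins any two small states $a$ and $b$ in time $T$ with

$$\|u\|_{L^\infty}\le c\,(|a|+|b|).$$

This property survives continuous perturbations of the dynamics, whose size is then added on the right. If $f$ has no directional derivative, the condition is that every limit of $f(rx,rv)/r$ as $r\downarrow0$ be controllable.

The test follows from a general fact, Theorem 2. If a Lipschitz system is locally controllable, even approximately, on each of $n+1$ consecutive time intervals, then on their union it is exactly and stably controllable. No rate, rank condition, or multiplier condition is assumed.

For $C^1$ systems, the stability of controllability was established by Sussmann [19] and Grasse [8], [9]; see also [10]. The proofs use the rank theorem to produce invariant submanifolds, and this tool is not available for Lipschitz flows. The general nonsmooth tests known to us are sufficient conditions based on generalized derivatives. They use adjoint inclusions (Clarke [4], Warga [20]), convex tangent approximations (Frankowska [7], and recently Bivas and Minkov [2]), or set-valued Lie brackets (Rampazzo and Sussmann [15]). Our test uses the first approximation itself. Deciding whether (2) is controllable is a separate problem, which Camlibel, Heemels, and Schumacher [3] solve algebraically for a class of piecewise linear systems.

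Section 2 proves an alternative for Lipschitz homotopies that replaces the rank theorem. Section 3 proves the stability theorem and applies it to global and small-time controllability. Section 4 contains the linear test. It also shows that, for a controllable piecewise linear auxiliary system, a Lipschitz solution map of the kind used in [5] always exists. Section 5 treats the orbits of Lipschitz vector fields.

## 2. Abstract theory

We write $|\cdot|$ for the Euclidean norm. A Lipschitz map has *rank $k$* at a point if it is differentiable there and its derivative has rank $k$.

A *$k$-cell* is a Lipschitz map $\Gamma$ from a closed ball $B\subset R^k$ to $R^n$ that has rank $k$ at the center $s_0$ and takes the value $q=\Gamma(s_0)$ at no other point. We call $q$ the *base point*, and we put

$$d(\Gamma)=\operatorname{dist}(q,\Gamma(\partial B))>0 .$$

A $0$-cell is a point, with $d(\Gamma)=\infty$.

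A Lipschitz map of $k$ variables that has rank $k$ at an interior point restricts to a $k$-cell on every small ball centered there. If $k<n$, then $\Gamma(B)$ is a compact null set, so it is nowhere dense. If $k=n$, then $\Gamma(B)$ is a neighborhood of $q$. This follows from Brouwer's theorem in the following form: a continuous map $F$ with

$$|F(y)-y|\le |y|/2\quad\text{for $y$ near }0 \tag{3}$$

carries each neighborhood of $0$ onto a neighborhood of $0$.

We use Rademacher's theorem, the area formula, and Stokes' formula $\int_C H^*d\omega=\int_{\partial C}H^*\omega$ for a Lipschitz map $H$ on a cylinder $C$ and a smooth form $\omega$ (see [6, 3.1.6, 3.2.3, 4.1.14]).

**LEMMA 1.** *Let $H$ be a Lipschitz map from $C=[\alpha,\beta]\times B$ to $R^n$. Suppose that $H(\alpha,\cdot)$ is a $k$-cell with base point $q$, and that $(\alpha,s_0)$ is the only point of $\partial C$ at which $H=q$. Then $H$ has rank $k+1$ on a set of positive measure.*

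*Proof.* If $k=0$, then $H$ is a nonconstant Lipschitz curve, and the claim is clear. Let $k\ge1$, and take $s_0=0$ and $q=0$. Choose a linear map $\pi:R^n\to R^k$ such that the derivative of $h(s)=\pi H(\alpha,s)$ at $0$ is the identity. Choose $r$, less than the radius of $B$, such that

$$|h(s)-s|\le |s|/2\quad\text{for } |s|\le r .$$

Then $h$ has degree one on this ball over every $y$ with $|y|<r/2$.

Put $S=\{\alpha\}\times\{|s|<r\}$. The compact set $H(\partial C\setminus S)$ omits $0$. Hence there is a smooth function $\chi$ that vanishes near this set and equals $1$ near $0$. Choose $r_1<r/2$ such that $\chi(H(\alpha,s))=1$ for $|s|\le2r_1$. Let $\vartheta$ be a smooth function on $R^k$ with integral $1$ and support in $\{|y|<r_1\}$, and define

$$\omega=\chi\cdot\pi^*(\vartheta\,dy_1\wedge\dots\wedge dy_k).$$

The form $H^*\omega$ vanishes on $\partial C\setminus S$. On $S$, the relation $\vartheta(h(s))\ne0$ implies $|s|\le2r_1$, so the factor $\chi$ can be dropped. Therefore

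$$\int_C H^*d\omega=\pm\int_{|s|<r}\vartheta(h(s))\det h'(s)\,ds=\pm1 .$$

Since $d\omega$ is a $(k+1)$-form, $H^*d\omega$ vanishes wherever $H$ has rank at most $k$. The lemma follows. □

**THEOREM 1.** *Let $\Gamma:B\to R^n$ be a $k$-cell with base point $q$, and let $\varphi$ be a bi-Lipschitz homeomorphism of $R^n$ whose inverse has Lipschitz constant $\lambda$. Let $H:[\alpha,\beta]\times B\to R^n$ be Lipschitz, with*

$$H(\alpha,\cdot)=\varphi\circ\Gamma\quad\text{and}\quad |H(\tau,s)-H(\alpha,s)|<d(\Gamma)/\lambda\ \text{ for all }(\tau,s).$$

*Then either $\varphi(q)\in H(\beta,B)$, or some restriction of $H$ is a $(k+1)$-cell.*

*Proof.* Suppose that $\varphi(q)\notin H(\beta,B)$, and put $G=\varphi^{-1}\circ H$. Then $G(\alpha,\cdot)=\Gamma$, and $G$ omits $q$ on the face $\tau=\beta$. It also omits $q$ on $[\alpha,\beta]\times\partial B$, because $|G(\tau,s)-\Gamma(s)|<d(\Gamma)$. By Lemma 1 and Rademacher's theorem, there is an interior point where $G$ has rank $k+1$ and $H$ is differentiable. At that point $|G'\xi|\le\lambda|H'\xi|$ for every $\xi$, so $H$ has rank $k+1$ as well. □

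*Remark 1.* The size of an image says nothing about rank when the domain has larger dimension. Kaufman [11] constructs a $C^1$ map of a cube onto a square with rank at most one everywhere. For this reason we add one parameter at a time, as Krener [12] and Sussmann [19] do for smooth systems. In their setting a small cell is a submanifold. Theorem 1 uses differentiability at a single point.

## 3. Stability of controllability

Let $I$ be a compact interval, let $U$ be any set, and consider

$$\dot x=f(t,x,u(t)),\qquad u\in\mathcal U . \tag{4}$$

The class $\mathcal U$ of controls $u:I\to U$ is assumed to be closed under switching from one control to another at any time. For $u\in\mathcal U$, we assume that $f(t,x,u(t))$ is measurable in $t$ and that

$$|f(t,0,u(t))|\le M,\qquad |f(t,x,u(t))-f(t,y,u(t))|\le M|x-y|, \tag{5}$$

with $M$ independent of $u$. Let $\Phi^u_{\alpha,t}$ be the flow from time $\alpha$ to time $t$. This map and its inverse have Lipschitz constant $\lambda=e^{M|I|}$.

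Fix $[\alpha,\beta]\subset I$ and a $k$-cell $\Gamma$ with base point $q$. For two controls $u$ and $v$, define

$$\sigma(u,v)=\max\{|\Phi^u_{\alpha,t}(x)-\Phi^v_{\alpha,t}(x)|:\ \alpha\le t\le\beta,\ x\in\Gamma(B)\}.$$

By the Arzelà–Ascoli theorem, $\mathcal U$ is totally bounded in the pseudometric $\sigma$. Switching from $v$ to $u$ at time $\tau$ gives the Lipschitz map

$$H(\tau,s)=\Phi^u_{\tau,\beta}\big(\Phi^v_{\alpha,\tau}(\Gamma(s))\big). \tag{6}$$

The switched trajectory stays within $\lambda\sigma(u,v)$ of the trajectory $\Phi^u_{\alpha,t}(\Gamma(s))$. Hence, when $\lambda^2\sigma(u,v)<d(\Gamma)$, Theorem 1 gives the alternative

$$\Phi^u_{\alpha,\beta}(q)\in\Phi^v_{\alpha,\beta}(\Gamma(B)),\quad\text{or some restriction of (6) is a $(k+1)$-cell.} \tag{7}$$

**LEMMA 2.** *Suppose that $p_j\to q$, that $p_j\notin\Gamma(B)$, and that on $[\alpha,\beta]$ the control $u_j$ steers $p_j$ to a point $z$ independent of $j$. Then for every $\eta>0$ there are $j$ and $l$, with $\sigma(u_l,u_j)<\eta$ and $|p_l-q|<\eta$, such that for $u=u_l$ and $v=u_j$ some restriction of (6) is a $(k+1)$-cell.*

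*Proof.* Pass to a subsequence on which $\sigma(u_l,u_j)<\min\{\eta,d(\Gamma)/\lambda^2\}$ for all $j$ and $l$. Fix $j$. The flow of $u_j$ is injective and $p_j\notin\Gamma(B)$, so $z$ lies outside the compact set $\Phi^{u_j}_{\alpha,\beta}(\Gamma(B))$. On the other hand,

$$|\Phi^{u_l}_{\alpha,\beta}(q)-z|\le\lambda|q-p_l|\to0 .$$

Thus the first alternative in (7) fails for large $l$. □

Now let $t_0<t_1<\dots<t_{n+1}$ be a partition of $I$, and let $z_0,\dots,z_{n+1}\in R^n$. Let $D(t)\subset R^n$ be arbitrary sets, which serve to localize the trajectories. Consider the trajectories of (4) on $[t_{i-1},t_i]$ that satisfy $x(t)\in D(t)$. Let $R_i^+$ be the set of final points of those that start at $z_{i-1}$, and let $R_i^-$ be the set of initial points of those that end at $z_i$.

Given controls $w_1,\dots,w_{2n+1}$ and a point $s$ of the box $P=\prod_{i=1}^n[t_{i-1},t_i]$, define

$$u_s=w_{2i-1}\ \text{on }[t_{i-1},s_i),\qquad u_s=w_{2i}\ \text{on }[s_i,t_i),\qquad u_s=w_{2n+1}\ \text{on }[t_n,t_{n+1}]. \tag{8}$$

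**THEOREM 2.** *Assume (5). Suppose that either $z_i\in\operatorname{int}\operatorname{cl}R_i^+$ for all $i=1,\dots,n+1$, or $z_{i-1}\in\operatorname{int}\operatorname{cl}R_i^-$ for all $i=1,\dots,n+1$. Then for every $\varepsilon>0$ there exist $\delta>0$ and $w_1,\dots,w_{2n+1}\in\mathcal U$ with the following property.*

*Let each $g(t,x,w_j(t))$ be measurable in $t$ and continuous in $x$, with*

$$|g(t,x,w_j(t))-f(t,x,w_j(t))|\le e(t)\quad\text{whenever }\operatorname{dist}(x,D(t))<\varepsilon .$$

*If $|a-z_0|+|b-z_{n+1}|+\|e\|_{L^1}\le\delta$, then for some $s\in P$ there is a solution of*

$$\dot x=g(t,x,u_s(t)),\quad x(t_0)=a,\quad x(t_{n+1})=b,\quad \operatorname{dist}(x(t),D(t))<\varepsilon\ \text{ on } I . \tag{9}$$

*Proof.* Reversal of time exchanges the two hypotheses. It changes the conclusion only in that the first interval, instead of the last, carries no switching time; we understand (8) and $P$ in this mirrored sense under the first hypothesis. It therefore suffices to treat the second hypothesis. Choose $\eta<\varepsilon/2$ such that each $\operatorname{cl}R_i^-$ contains the open ball of radius $\eta$ about $z_{i-1}$.

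*Step 1.* For $k=0,\dots,n$, we construct $w_1,\dots,w_{2k}$ and a ball $B\subset R^k$ of switching times. The trajectories $x_s$ of (4) on $[t_0,t_k]$ that start at $z_0$ with control $u_s$, $s\in B$, will have two properties:

(a) $\operatorname{dist}(x_s(t),D(t))\le\eta$ on $[t_0,t_k]$;

(b) $\Gamma(s)=x_s(t_k)$ is a $k$-cell whose base point satisfies $|q-z_k|<\eta$.

For $k=0$, take the $0$-cell $z_0$. Suppose that the construction is complete for some $k<n$. Shrink $B$ about its center so that $|\Gamma(s)-q|\le\eta/(3\lambda)$. The set $\Gamma(B)$ is closed and nowhere dense, while $R^-_{k+1}$ is dense near $q$. Hence there are points $p_j\in R^-_{k+1}\setminus\Gamma(B)$ that tend to $q$. Let $u_j$ steer $p_j$ to $z_{k+1}$ within $D$.

Apply Lemma 2 on $[t_k,t_{k+1}]$ with $\eta/(3\lambda)$ in place of $\eta$, and put $w_{2k+1}=u_j$ and $w_{2k+2}=u_l$. The switched trajectory from $\Gamma(s)$ differs from the trajectory of $u_l$ from $p_l$ by at most

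$$\lambda\sigma(u_l,u_j)+\lambda|\Gamma(s)-p_l|<\eta .$$

The latter trajectory lies in $D$ and ends at $z_{k+1}$. So the $(k+1)$-cell supplied by Lemma 2 satisfies (a) and (b).

*Step 2.* We now have an $n$-cell $\Gamma$. Put $A=\Gamma'(s_0)$, and shrink the radius $r$ of $B$ so that

$$|s-s_0-A^{-1}(\Gamma(s)-q)|\le r/2\quad\text{and}\quad|\Gamma(s)-q|\le\eta/(2\lambda)\quad\text{on }B. \tag{10}$$

Choose $p\in R^-_{n+1}$ with $|p-q|\le\eta/(2\lambda)$ and $|A^{-1}(p-q)|\le r/4$. Let $w_{2n+1}$ steer $p$ to $z_{n+1}$ within $D$, and let $\varphi$ be its flow over $[t_n,t_{n+1}]$. Then (a) holds on all of $I$, and

$$x_s(t_{n+1})=\varphi(\Gamma(s)),\qquad z_{n+1}=\varphi(p).$$

*Step 3.* Let $\mathcal K$ be the set of pairs $(s,y)$ with $s\in B$, $y\in C(I;R^n)$, and $\|y\|_{L^\infty}\le\eta$. Given $(s,y)\in\mathcal K$, let $\xi$ solve

$$\dot\xi=f(t,\xi,u_s)+(g-f)(t,x_s+y,u_s),\qquad \xi(t_0)=a,$$

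and define

$$s^+=s-A^{-1}\big[\varphi^{-1}(\xi(t_{n+1}))-\varphi^{-1}(b)\big],\qquad y^+=\xi-x_s .$$

The point $x_s(t)+y(t)$ is within $2\eta<\varepsilon$ of $D(t)$, so the forcing term is bounded by $e$. Gronwall's inequality gives $\|y^+\|_{L^\infty}\le\lambda\delta$. It follows that the bracket differs from $\Gamma(s)-p$ by at most $2\lambda^2\delta$. Choose $\delta$ such that

$$\lambda\delta\le\eta\quad\text{and}\quad 2\lambda^2\delta\,\|A^{-1}\|\le r/4 .$$

By (10) and the choice of $p$, we then have $|s^+-s_0|\le r$. Thus $(s,y)\mapsto(s^+,y^+)$ maps the closed convex set $\mathcal K$ into itself.

This map is continuous by dominated convergence and Gronwall's inequality, since a small change in $s$ alters $u_s$ only on short intervals. Its range is precompact, since the $y^+$ are bounded and $|\dot y^+|\le\text{const}+e$. By Schauder's theorem, it has a fixed point. There $\xi=x_s+y$ and $\xi(t_{n+1})=b$, so $\xi$ solves (9). □

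We apply Theorem 2 to an autonomous system $\dot x=f(x,u)$ on an open set $\Omega\subset R^n$. Let $U\subset R^m$ be closed. Let $f$ be continuous, and Lipschitz in $x$ on each compact subset of $\Omega\times U$. Controls are bounded and measurable. The system is *controllable* if every point of $\Omega$ can be steered to every other point within $\Omega$.

We say that $z$ is *stably joined* to $z'$ in time $T$ if there are a compact set $Q\subset\Omega$, a finite set $U_0\subset U$, an integer $N$, and $\delta>0$ with the following property. Whenever $g(x,u)$ is continuous in $x$ and $|g-f|\le\delta$ on $Q\times U_0$, the system $\dot x=g(x,u)$ has a trajectory in $Q$ from any point within $\delta$ of $z$ to any point within $\delta$ of $z'$. This trajectory has duration at most $T$, and its control takes values in $U_0$ with at most $N$ switchings.

**COROLLARY 1.** *Let $\mathcal A$ be a set of points reached from $z$ in time at most $T$, with $(x(t),u(t))$ in a fixed compact subset of $\Omega\times U$. If $z$ and $z'$ lie in $\operatorname{int}\operatorname{cl}\mathcal A$, then $z$ is stably joined to $z'$ in time $(n+1)T$.*

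*Proof.* A measurable control with values in a compact set $U_1\subset U$ is an almost everywhere limit of piecewise constant controls with values in $U_1$. Hence each point of $\mathcal A$ is a limit of points reached by such controls within a compact set $Q_1\subset\Omega$. Choose $\varepsilon$ such that the closed $\varepsilon$-neighborhood $Q$ of $Q_1$ lies in $\Omega$. Multiply $f$ by a cutoff equal to $1$ on $Q$, so that (5) holds.

Adjoin to $U_1$ an idle value for which $f=g=0$. All durations can then be taken equal to $T$. Apply Theorem 2 to piecewise constant controls, with $t_i=iT$, $D(t)=Q_1$, $z_0=\dots=z_n=z$, and $z_{n+1}=z'$. The controls $w_j$ have finitely many values and switchings. Deleting the idle intervals from the solution of (9) gives the required trajectory. □

**COROLLARY 2.** *If the system is controllable, then every point of $\Omega$ is stably joined to every point of $\Omega$. For $z$ and $z'$ in a compact set, the same $T$, $Q$, $U_0$, $N$, and $\delta$ can be used.*

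*Proof.* Fix $z$ and $z'$. The set $\Omega$ is a countable union of sets $\mathcal A$ of the type in Corollary 1. By Baire's theorem, the closure of one of them has an interior point $y\in\Omega$. A control that steers $y$ to $z$ maps a neighborhood of $y$ homeomorphically onto a neighborhood of $z$, and the same holds for $z'$. Appending these two controls gives a set to which Corollary 1 applies. The last assertion follows from a finite covering. □

**COROLLARY 3.** *Let $U$ be compact, and let $\mathcal A_T$ be the set reachable from $z$ in time at most $T$. The following are equivalent:*

(a) *$z\in\operatorname{int}\operatorname{cl}\mathcal A_T$ for every $T>0$.*

(b) *$z\in\operatorname{int}\mathcal A_T$ for every $T>0$.*

(c) *Property (b) holds for the system $\dot x=-f(x,u)$.*

(d) *$z$ is stably joined to itself in every time $T>0$.*

*Proof.* For small $T$, the trajectories from $z$ stay in a compact subset of $\Omega$, so (a) implies (d) by Corollary 1. Clearly (d) implies (b), and (b) implies (a). Property (d) is unchanged when $f$ is replaced by $-f$. □

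*Remark 2.* The $C^1$ counterparts of Corollary 2 are in [19], [8], and [10], and that of Corollary 3 is in [9]. The passage from a point of full rank to stability under uniformly small perturbations, used in Step 3, is classical (see [8]). The new part of the proof is Step 1.

The corollaries apply to Lipschitz differential inclusions with compact convex values, since these have Lipschitz parametrizations [1, Chap. 9]. They fail for Hölder continuous systems. The system $\dot x=u\sqrt{|x|}$, $|u|\le1$, has trajectories joining any two points of the line, but $\dot x=u\max\{\sqrt{|x|}-\delta,0\}$ does not.

## 4. The linear test

Let $U\subset R^m$ be closed and convex. Let $f(t,x,u)$ be measurable in $t$ and Lipschitz in $(x,u)$ with constant $M$, and let $(x_0,u_0)$ be a solution of $\dot x=f(t,x,u)$, $u\in U$, on $I$. Only the values of $f$ near this solution will matter.

We call the system *Lipschitz controllable* along $(x_0,u_0)$ if there exist $c>0$ and $\delta>0$ with the following property. Let $a$, $b$, and $e\ge0$ satisfy

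$$\rho:=|a-x_0(\min I)|+|b-x_0(\max I)|+\|e\|_{L^1}\le\delta .$$

Let $g$ be measurable in $t$ and continuous in $(x,u)$, with

$$|g(t,x,u)-f(t,x,u)|\le e(t)+\delta\big(|x-x_0(t)|+|u-u_0(t)|\big) \tag{11}$$

whenever $|x-x_0(t)|+|u-u_0(t)|\le c\rho$. Then $\dot x=g(t,x,u)$, $u\in U$, has a solution on $I$ from $a$ to $b$ with

$$\|x-x_0\|_{L^\infty}+\|u-u_0\|_{L^\infty}\le c\rho . \tag{12}$$

As in [5, Cor. 1], the distance in (12) is measured from the reference solution. We do not assert that the whole feasible set is pseudo-Lipschitz.

Let $K(t)$ be the closed tangent cone to $U$ at $u_0(t)$, and put

$$f_r(t,x,v)=\frac{f(t,x_0(t)+rx,u_0(t)+rv)-f(t,x_0(t),u_0(t))}{r}.$$

Let $L(t,x,v)$ be measurable in $t$, be Lipschitz in $(x,v)$ with constant $M$, and vanish at $(x,v)=(0,0)$. We use the following condition on $L$.

**(C)** The interval $I$ can be divided into $n+1$ intervals on each of which the points reached from the origin by $\dot x=L(t,x,v)$, with $v(t)\in K(t)$ and $|v(t)|$ below a fixed bound, are dense in a neighborhood of the origin.

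Under (C), Theorem 2 applies to $L$ with $z_i=0$ and $\varepsilon=1$, and with $D(t)$ a ball containing all these trajectories. Let $\delta_L$ be the resulting constant. Let $C_L$ bound both the controls and the points within distance $1$ of that ball.

**LEMMA 3.** *Suppose that there are finitely many functions $L$ satisfying (C) such that, for every small $r>0$, one of them satisfies*

$$\int_I\ \max_{|x|,|v|\le C_L}|f_r(t,x,v)-L(t,x,v)|\,dt<\delta_L/4 . \tag{13}$$

*Then the system is Lipschitz controllable along $(x_0,u_0)$.*

*Proof.* Let $\delta_0$ be the least of the $\delta_L$, let $C$ be the greatest of the $C_L$, and put $c=8C/\delta_0$. If $\rho=0$, the reference solution works. Otherwise, put $r=4\rho/\delta_0$, which is small when $\delta$ is small, and select $L$ by (13).

For $v\in K(t)$, let $v^r$ be the projection of $v$ onto $(U-u_0(t))/r$. Then $|v^r|\le|v|$, and $v^r\to v$ as $r\downarrow0$. The substitution $x=x_0+r\xi$, $u=u_0+rv^r$ gives a control in $U$ and turns the perturbed system into

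$$\dot\xi=\tilde g(t,\xi,v):=\frac{g(t,x_0+r\xi,u_0+rv^r)-f(t,x_0,u_0)}{r}.$$

Let $w_j$ be the controls that Theorem 2 associates with $L$. For $|\xi|\le C_L$, relation (11) gives

$$|\tilde g-L|(t,\xi,w_j(t))\le\frac{e(t)}r+2\delta C+M\max_i|w_i^r(t)-w_i(t)|+\max_{|x|,|v|\le C_L}|f_r-L| .$$

The integral of the first term, together with the rescaled endpoint errors, equals $\rho/r=\delta_0/4$. For small $\delta$, the second and third terms each have integral at most $\delta_0/4$; for the third we use dominated convergence. The last term is covered by (13). Theorem 2 now gives a solution with $|\xi|\le C$ and $|v|\le C$. Since $2Cr=c\rho$, we obtain (12). □

**THEOREM 3.** *Suppose that for almost every $t$ the directional derivative $L(t,x,v)=\lim_{r\downarrow0}f_r(t,x,v)$ exists for all $(x,v)$. If $L$ satisfies (C), then the system is Lipschitz controllable along $(x_0,u_0)$.*

*Proof.* The functions $f_r(t,\cdot,\cdot)$ have a common Lipschitz constant, so they converge uniformly on bounded sets. Dominated convergence gives (13) for small $r$. □

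For linear $L$, controllability on the single interval $I$ is enough. The following example shows that this is false for nonsmooth $L$. Let $n=2$, $U=R$, and $I=[0,1+\pi]$, and let $J$ be rotation through a right angle. Define

$$L(t,x,v)=\begin{cases}(|v|,0)^T, & t<1,\\[2pt] \max\{-|x|,\min\{v,|x|\}\}\,Jx/|x|, & t\ge1,\end{cases}$$

where the second expression is $0$ at $x=0$. This function is Lipschitz and positively homogeneous in $(x,v)$. The first phase selects a point on the nonnegative $x_1$-axis, and the second rotates it through any angle in $[-\pi,\pi]$. Hence controls with $|v|\le1$ reach the whole unit disk.

Now let $f=L$ for $t<1$, and let $f=\max\{1-|x|,0\}\,L$ for $t\ge1$. Then $L$ is the directional derivative of $f$ at the origin, and it is even a strong approximation in the sense of [5]. But the angular speed of $f$ is less than $1$ on every circle, so no point of the negative $x_1$-axis is reached. Taking $g=f_r$ shows that Theorem 2 also fails with one interval. We do not know whether $n+1$ is the least number that suffices.

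At an equilibrium, the same controls can be used on successive intervals, and we obtain a characterization. Consider (1), with $f$ Lipschitz, $f(0,0)=0$, and $0\in U$. A *tangent system* is a system (2) in which $L$ is a limit, uniform on bounded sets, of $f_r(x,v)=f(rx,rv)/r$ along a sequence $r\downarrow0$. By the Arzelà–Ascoli theorem, the set $\mathcal L$ of these limits is nonempty and compact, and each neighborhood of $\mathcal L$ contains $f_r$ for all small $r$.

**THEOREM 4.** *For system (1), with $f$ Lipschitz and $U$ closed and convex, the following are equivalent:*

(a) *Every tangent system is controllable in $R^n$.*

(b) *For some $T>0$, system (1) is Lipschitz controllable along the zero solution on $[0,T]$.*

(c) *For some $T$ and $c$, system (1) joins any $a$ and $b$ near $0$ in time $T$ with $\|u\|_{L^\infty}\le c(|a|+|b|)$.*

*If $f$ has a directional derivative $L$ at the origin, then these statements are also equivalent to each of the following:*

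(d) *System (2) steers the origin to every point.*

(e) *System (2) steers every point to the origin.*

*In this case, if (d) or (e) holds in every prescribed time $T>0$, then (b) holds for every $T>0$.*

*Proof.* Assume (a), and let $L\in\mathcal L$. By Corollary 2, every $L'\in\mathcal L$ near $L$ reaches a neighborhood of the origin from the origin, with bounded controls, in time at most some $T_L$. Since one can first wait at the origin with $v=0$, the duration can be any prescribed number not less than $T_L$. By compactness, one duration $T_0$ serves for all of $\mathcal L$. Hence every $L\in\mathcal L$ satisfies (C) on $[0,(n+1)T_0]$.

Inequality (13) defines a neighborhood of each $L$. Finitely many of these neighborhoods cover $\mathcal L$, and their union contains $f_r$ for small $r$. Lemma 3 gives (b). Clearly (b) implies (c).

Assume (c). Let $L=\lim f_{r_j}$, fix $R>0$, and let $|a|,|b|<R$. For large $j$, take a control $u_j$ that joins $r_ja$ to $r_jb$ as in (c). The control $v_j=u_j/r_j$ has values in $K$, is bounded by $2cR$, and steers $a$ to $b$ for the system $f_{r_j}$. By Gronwall's inequality, the trajectories of (2) from $a$ with the controls $v_j$ have endpoints tending to $b$. Thus the set reached by (2) from $a$ in time $T$, with $|v|\le2cR$, is dense in the ball of radius $R$. Theorem 2, with $z_0=\dots=z_n=a$, $z_{n+1}=b$, and $g=L$, shows that $b$ is reached exactly. This proves (a).

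Now suppose that $\mathcal L=\{L\}$, with $L$ positively homogeneous. Statement (a) is equivalent to (d) and (e) together. By reversal of time, it suffices to show that (e) implies (d).

Assume (e). Let $S_N$ be the set of points steered to $0$ in time $N$ with $|v|\le N$. By Baire's theorem, some $\operatorname{cl}S_N$ contains an open ball $W$. By homogeneity, it contains $\theta W$ for $0<\theta\le1$. Hence $S_N$ has points arbitrarily near $0$ outside any given closed nowhere dense set.

Let $\Gamma$ be a $k$-cell whose points are reached from $0$ in a common time with uniformly bounded controls. We begin with the $0$-cell at the origin. Choose a control that steers the base point $q$ to $0$, and let $\psi$ be its flow. If $k<n$, take $p_j'\in S_N\setminus\psi(\Gamma(B))$ with $p_j'\to0$. The points $p_j=\psi^{-1}(p_j')$ lie outside $\Gamma(B)$, tend to $q$, and are steered to $0$ in a common time with uniformly bounded controls. Lemma 2 gives a $(k+1)$-cell of the same kind.

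When $k=n$, the set $\psi(\Gamma(B))$ is a neighborhood of $0$ that is reached from $0$ with uniformly bounded controls. Homogeneity gives (d).

If (e) holds in time $T$, we can use the duration $T$ both for $\psi$ and in the definition of $S_N$. The neighborhood is then reached in time $(2n+1)T$. Since $T$ is arbitrary, (C) holds on every interval, and Theorem 3 applies. If (d) holds in every time, then so does (e), by the same argument with time reversed. □

As an illustration, consider $\dot y=v$, $\dot z=h(y)$, with $v\in R^m$. Let $h:R^m\to R^d$ be Lipschitz and positively homogeneous, with values not contained in any closed half-space bounded by a hyperplane through $0$. The increments of $z$ along loops of $y$ based at $0$ form a convex cone. Its closure contains every $h(y)$, because a loop can rest at $y$ for a long time. So the cone is $R^d$, and (d) holds.

Hence every continuous system that differs from this one by $o(|y|+|z|+|v|)$ is locally controllable, with the estimate (12). If $h$ is even, as is $|y_1|-|y_2|$, then its generalized Jacobian at the origin contains $0$. The zero trajectory is then an abnormal extremal, and the maximum principle of [4] gives no conclusion.

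The preceding proofs do not need a Lipschitz solution map for the auxiliary problem. We now show that, for piecewise smooth $L$, controllability provides one.

**THEOREM 5.** *Let $L$ be Lipschitz and positively homogeneous, and let (2) be controllable. Suppose that for each $v\in K$ the function $L(\cdot,v)$ is $C^1$ outside a closed null set. Then for some $T$ there is a positively homogeneous Lipschitz map*

$$\Psi:R^n\times R^n\times L^1\to W^{1,1}\times L^1$$

*such that $(x,v)=\Psi(a,b,y)$ satisfies*

$$\dot x=L(x,v)+y,\quad v(t)\in K,\quad x(0)=a,\quad x(T)=b .$$

*Proof.* By Corollary 2, condition (C) holds on some interval with piecewise constant controls. Let $u_s$ be the family given by Theorem 2 for this class. Let $E(a,s,y)$ be the endpoint of the solution of $\dot x=L(x,u_s)+y$ that starts at $a$. For all small $a$, the set $E(a,P,0)$ contains a ball.

Let $Z$ be the union of the exceptional sets for the finitely many control values in use. Flows preserve null sets. By Fubini's theorem, there is a small $\bar a$ such that, for almost every $s$, the unperturbed trajectory from $\bar a$ avoids $Z$ at almost every time. By the area formula, $E(\bar a,\cdot,0)$ has an invertible derivative on a set of positive measure. Choose an interior point $\bar s$ of $P$ with both properties, such that no component of $\bar s$ is a discontinuity of any $w_j$. Let $\bar x$ be the corresponding trajectory, $\bar b$ its endpoint, and $A$ the derivative.

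We claim that

$$E(a,s,y)-E(a,s',y)=A(s-s')+o(|s-s'|) \tag{14}$$

as $(a,s,s',y)\to(\bar a,\bar s,\bar s,0)$. The difference $\Delta$ of the two trajectories is $O(|s-s'|)$, and both trajectories tend uniformly to $\bar x$. Across the interval between $s_i$ and $s_i'$, the increment of $\Delta$ is

$$(s_i-s_i')\big[L(\bar x(\bar s_i),v_i^-)-L(\bar x(\bar s_i),v_i^+)\big]+o(|s-s'|),$$

where $v_i^-$ and $v_i^+$ are the control values before and after the switching. Elsewhere,

$$|\dot\Delta-\nabla_xL(\bar x,u_{\bar s})\Delta|\le\kappa(t)|\Delta|,$$

where $\kappa$ is bounded and tends to zero almost everywhere, because $\bar x(t)\notin Z$. Variation of constants gives (14) with a fixed matrix, and this matrix must be $A$.

By (14), for $(a,b,y)$ near $(\bar a,\bar b,0)$, the map $s\mapsto s-A^{-1}(E(a,s,y)-b)$ is a contraction of a small ball about $\bar s$, with constant $1/2$. Its fixed point is Lipschitz in $(a,b,y)$, and so is the corresponding pair $(x,u_s)\in W^{1,1}\times L^1$.

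Precede $u_s$ by a fixed control that steers $0$ to $\bar a$, and follow it by a fixed control that steers $\bar b$ to $0$. Solve forward on the first added interval and backward on the second. This gives a bounded Lipschitz solution map $\Psi_0$ for data $\zeta=(a,b,y)$ in a closed ball $\|\zeta\|\le\delta_1$. Finally, put $\Psi(0)=0$ and

$$\Psi(\zeta)=\frac{\|\zeta\|}{\delta_1}\,\Psi_0\!\left(\frac{\delta_1\zeta}{\|\zeta\|}\right).$$

This map is Lipschitz, and it gives solutions by homogeneity. □

*Remark 3.* The map $\Psi$ has the Lipschitz property required in hypothesis (9) of [5, Cor. 1], for the norms of $W^{1,1}$ and $L^1$. Thus, for piecewise linear $L$ and conical control constraints, that hypothesis follows from controllability alone once the interval is long enough.

## 5. Orbits

Let $\mathcal F$ be a family of vector fields on $R^n$ whose suprema and Lipschitz constants are at most $M$. For local questions, any family of Lipschitz fields on a fixed ball can be put in this form by a cutoff and by multiplying each field by a positive constant.

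Let $G_\varepsilon$ be the set of maps

$$\exp(\theta_NX_N)\circ\dots\circ\exp(\theta_1X_1),\qquad X_i\in\mathcal F,\quad\sum|\theta_i|<\varepsilon . \tag{15}$$

By Gronwall's inequality, each $g\in G_\varepsilon$ satisfies

$$|g(x)-x|\le M\varepsilon,\qquad|g(x)-g(y)-(x-y)|\le(e^{M\varepsilon}-1)|x-y| . \tag{16}$$

Fix $z$, and put $O_\varepsilon=\{g(z):g\in G_\varepsilon\}$. The *orbit* of $z$ is the union of these sets.

A cell has *length less than $\varepsilon$* if it is obtained by applying (15) to $z$, with fixed fields $X_i$ and with $\theta_i$ Lipschitz functions of $s\in B$. Let $k(\varepsilon)$ be the largest dimension of such a cell. It is a nondecreasing function of $\varepsilon$.

**THEOREM 6.** *There are a subspace $V\subset R^n$ with orthogonal projection $\pi$, an open ball $W\subset V$ about $\pi z$, and a Lipschitz graph $\mathcal M$ over $W$ that contains $z$, with the following properties:*

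(a) *An integral curve of a field in $\mathcal F$ that starts on $\mathcal M$ stays on $\mathcal M$, in both directions of time, as long as its projection stays in $W$.*

(b) *For all small $\varepsilon$, the set $O_\varepsilon$ is a neighborhood of $z$ in $\mathcal M$.*

*Proof.* Let $k$ be the least value of $k(\varepsilon)$. If $k=0$, then every field vanishes at $z$, and we take $\mathcal M=\{z\}$. Otherwise, fix $\varepsilon$ with $k(3\varepsilon)=k$ and $e^{2M\varepsilon}-1\le1/8$. Take a $k$-cell $\Gamma$ of length less than $\varepsilon$, with base point $q=g(z)$, $g\in G_\varepsilon$. Let $V$ be the range of $\Gamma'(s_0)$, and shrink $B$ so that

$$\operatorname{dist}(\Gamma(s)-q,V)\le|\Gamma(s)-q|/4\quad\text{on }B. \tag{17}$$

Choose $\eta<\varepsilon/4$ with $4M\eta e^{M\varepsilon}<d(\Gamma)$. Given $h\in G_{4\eta}$, let $h_\tau$ be obtained by multiplying all its times by $\tau\in[0,1]$. Theorem 1 applies to

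$$H(\tau,s)=h_\tau^{-1}g^{-1}\Gamma(s),\qquad\varphi=g^{-1}.$$

A restriction of $H$ has length less than $3\varepsilon$, so it cannot be a $(k+1)$-cell. Hence $z\in h^{-1}g^{-1}\Gamma(B)$. We have shown that

$$g(O_{4\eta})\subset\Gamma(B). \tag{18}$$

Let $p=h(z)$ and $p'$ be points of $O_{2\eta}$, with $h\in G_{2\eta}$. The map $gh^{-1}\in G_{2\varepsilon}$ sends $p$ to $q$ and, by (18), sends $p'$ into $\Gamma(B)$. From (16) and (17),

$$\operatorname{dist}(p'-p,V)\le\Big(\frac18+\frac14\cdot\frac98\Big)|p'-p|\le\frac12|p'-p| . \tag{19}$$

Thus $\pi$ is injective on $O_{2\eta}$, and $O_{2\eta}$ is a Lipschitz graph over its projection.

Next we show that $\pi(O_\zeta)$ is a neighborhood of $\pi z$ in $V$ for $0<\zeta\le2\eta$. Take a $k$-cell $\Gamma_1$ of length less than $\zeta/2$, centered at $s=0$, with base point $g_1(z)$, $g_1\in G_{\zeta/2}$. Let $A=\Gamma_1'(0)$. By (19), $|\pi As|\ge(\sqrt3/2)|As|$, so $\pi A$ maps $R^k$ isomorphically onto $V$. By (16), for small $s$,

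$$|\pi(g_1^{-1}\Gamma_1(s)-z)-\pi As|\le\tfrac14|As|\le\tfrac12|\pi As| .$$

Since $g_1^{-1}\Gamma_1(s)\in O_\zeta$, the assertion follows from (3).

Choose an open ball $W\subset\pi(O_\eta)$ about $\pi z$, and define

$$\mathcal M=O_\eta\cap\pi^{-1}(W)=O_{2\eta}\cap\pi^{-1}(W).$$

The two sets agree because $\pi$ is injective on $O_{2\eta}$. An integral curve that starts on $\mathcal M$ lies in $O_{2\eta}$ for times $|t|\le\eta$. It therefore lies on $\mathcal M$ while its projection is in $W$. Repeating this step proves (a). For small $\zeta$, relation (16) gives $O_\zeta\subset\mathcal M$, and the preceding paragraph gives (b). □

In particular, either every $O_\varepsilon$ is a neighborhood of $z$ in $R^n$, or an invariant Lipschitz graph of dimension less than $n$ passes through $z$. Such graphs are thus the only obstruction to small-time local controllability of a symmetric Lipschitz system.

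**THEOREM 7.** *There is an integer $k$ such that the orbit of $z$ is a countable union of bi-Lipschitz images of one $k$-cell. The orbit has Hausdorff dimension $k$, and it is open if $k=n$.*

*Proof.* Let $k$ be the greatest value of $k(\varepsilon)$. Let $\Gamma$ be a corresponding cell, with base point $q$. Fix an integer $T$, and regard piecewise constant selections from $\mathcal F\cup(-\mathcal F)\cup\{0\}$ as controls on $[0,T]$.

By total boundedness, there is a finite set of controls $v$ such that each control $u$ satisfies $\lambda^2\sigma(u,v)<d(\Gamma)$ for one of them. The map (6) has the form (15) with Lipschitz times, so the second alternative in (7) is excluded by the choice of $k$. Hence every point $\Phi^u_{0,T}(q)$ lies in one of the finitely many sets $\Phi^v_{0,T}(\Gamma(B))$. These sets are contained in the orbit, and as $T$ varies they cover it.

The set $\Gamma(B)$ has dimension $k$, since by (3) its projection on the range of $\Gamma'(s_0)$ has interior there. If $k=n$, the orbit has an interior point. The homeomorphisms (15) preserve the orbit and act transitively on it, so it is open. □

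*Remark 4.* For smooth fields, the orbit theorem is due to Sussmann [18] and Stefan [17]. For Lipschitz fields, Montanari and Morbidelli [14] obtain smoother leaves under an involutivity hypothesis, and Rampazzo and Sussmann [15] obtain openness under a bracket condition. Theorems 6 and 7 make no assumption on brackets. The transport of a cone condition in (19) is related to the argument of Repovš, Skopenkov, and Ščepin [16] for $C^1$-homogeneous sets. We have proved the manifold property only for local orbits; for the full orbit, Theorem 7 gives rectifiability.
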